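\documentclass{article}

\usepackage[numbers,compress,square]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Open Question}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Matrix Mechanisms for Linear Recurrences Revealed Online:\\
The Asymptotic Price of an Unknown Future Is Linear in the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
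Matrix mechanisms for private continual release are normally tuned to a workload that is fixed in advance. Recent work removes the need to know the stream length when the task is counting. We ask what is lost when the task itself is revealed one step at a time. Consider a time-varying linear recurrence with $d$ state variables, whose public coefficients arrive online and whose workload entries lie in $[-1,1]$. Let $\gamma_t$ be the maximum standard deviation of the best offline factorization of its first $t$ steps, at unit sensitivity. We construct an online factorization with unit sensitivity whose standard deviation at every time $t$ is at most $d\gamma_t+O(d^6(1+\gamma_t)^{2/3})$. The bound has no other dependence on the stream length. The leading factor is optimal up to an absolute constant: every deterministic online factorization loses a factor $\Omega(d)$ on instances with arbitrarily large optimal error. The leading factor is exactly $1$ for first-order recurrences, and for gradient descent with arbitrary bounded learning rates, weight decay, and momentum bounded away from one. For general second-order recurrences it is at least $\sqrt2$. The results are information-theoretic, and we do not claim an efficient implementation.
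\end{abstract}

\section{Introduction}

A mechanism for \textit{differential privacy under continual observation}~\citep{chan,dwork} receives sensitive values $x_1,x_2,\ldots$ and publishes a statistic after each one. When the statistics are the coordinates of $Ax$ for a lower-triangular workload $A$, the standard approach is to factor $A=LR$, add Gaussian noise to $Rx$, and multiply by $L$~\citep{li,denisov}. Choosing the best factorization requires all of $A$ before the first release.

Jacobsen and Fawaz~\citep{jf} study the first difficulty this causes, which is that the length of the stream may be unknown. For counting, they construct a single infinite Toeplitz factorization whose standard deviation is within $O((\log\log t)^{1/2+\alpha})$ of optimal at every time $t$. It has since been shown that Toeplitz factorizations must lose an unbounded factor, while a tuned doubling construction attains the optimal leading constant~\citep{aajkw}.

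The length is only one of the things that a long-running system may not know. A training run changes its learning rate, momentum and weight decay. A monitor resets its counters or changes how quickly it discounts old data. Individuals arrive with different privacy budgets, and some releases need more accuracy than others. In each case the statistic is a linear recurrence with a few state variables, and its future coefficients are unknown. A doubling trick does not settle this problem, since there is no known workload to optimize on the next epoch. General online factorization~\citep{ntu} does apply, but its guarantee loses a polylogarithmic factor in the length. For a recurrence of fixed order with bounded entries, the entire optimal error is at most logarithmic.

We determine the asymptotic cost of this missing information, up to an absolute constant. For recurrences of order $d$ with bounded entries, the best ratio between the error of a deterministic online factorization and that of the offline optimum is $\Theta(d)$, in the limit where the optimal error is large. The upper bound holds \textbf{for every coefficient sequence and at every time}, with no factor that grows with the length. At order one the ratio is exactly $1$. In that case, knowing the whole future improves a matrix mechanism only in lower-order terms.

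\section{Background and Related Work}

\subsection{Background}

\paragraph{Linear Recurrences.} A \textit{recurrence of order $d$} is given by
\begin{equation}\label{eq:rec}
 s_0=0,\qquad s_t=F_ts_{t-1}+g_tx_t\in\R^d,\qquad y_t=\ip{h_t}{s_t}.
\end{equation}
The coefficients $(F_t,g_t,h_t)$ are public and are revealed at step $t$. The workload is the lower-triangular matrix with entries $A_{tj}=\ip{h_t}{F_t\cdots F_{j+1}g_j}$. Counting is the case $d=1$ with all coefficients equal to $1$. We call a recurrence \textit{bounded} if $|A_{tj}|\le1$ for all $t,j$, that is, if each single output has sensitivity at most one. We assume no smoothness, monotonicity or sign condition.

\paragraph{Online Factorization.} We adapt the row-arrival model of~\citep{ntu}. An \textit{online factorization} is a deterministic procedure that sees the coefficients but not the data. At step $t$ it may append finitely many rows to $R$, supported on columns $1,\ldots,t$. We call these rows \textit{measurements}. It then outputs a vector $L_t$, supported on the measurements so far, such that $L_tR$ is row $t$ of $A$. Its \textit{sensitivity} is $\sup_j\norm{R_j}_2$, where $R_j$ is column $j$ of $R$.

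The offline benchmark is
\[
 \gamma_t:=\gamma_2([A]_t),\qquad \gamma_2(X):=\min_{LR=X}\ \max_i\norm{L_i}_2\,\max_j\norm{R_j}_2,
\]
where $[A]_t$ is the leading $t\times t$ submatrix. The benchmark may use a different factorization for each $t$.

\paragraph{Privacy.} Streams are \textit{neighboring} if they differ in one position, by at most $1$. A mechanism is $\rho$-zCDP~\citep{bs} if, for every $\alpha>1$, its finite transcripts on neighboring streams have R\'enyi divergence of order $\alpha$ at most $\alpha\rho$. Adding independent $\mathcal N(0,1/(2\rho))$ noise to the measurements of a factorization with sensitivity one gives $\rho$-zCDP. The resulting error at time $t$ has standard deviation $\norm{L_t}_2/\sqrt{2\rho}$.

\subsection{Related Works}

For counting with known length $n$, the square-root factorization attains $\gamma_n=(\ln n)/\pi+O(1)$ up to an additive constant~\citep{fhu,huu}. The first mechanism for unknown length was the hybrid mechanism of Chan, Shi and Song~\citep{chan}. After the smooth construction of~\citep{jf}, Andersson et al.~\citep{aajkw} answered the Toeplitz question posed there and obtained the leading constant $1/\pi$ by doubling. They report that Park obtained both results independently. In all of these works, every entry of the infinite workload is known from the start.

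Denisov et al.~\citep{denisov} introduced workloads for momentum and learning-rate schedules and optimized their factorizations numerically. Kalinin and Andersson~\citep{ka} proved upper and lower bounds for a class of known schedules, and these match in order for exponential decay. Our Corollary~\ref{cor:sgd} attains the optimal leading term for every bounded schedule along which $\gamma_t\to\infty$, without knowing the schedule.

The closest model is that of Nikolov, Tang and Ullman~\citep{ntu}. They factor an arbitrary matrix with $n$ columns as its rows arrive, losing a factor $O(\log^3n)$ and a further factor when the optimum is unknown. Nikolov and Tang~\citep{nt} study adaptively chosen queries in this model. Their setting is more general than ours, since we require a low-order recurrence and are shown its coefficients. In exchange, our ratio does not depend on $n$. For the relation between $\gamma_2$ and the error of arbitrary private mechanisms, see~\citep{enu}; our comparisons are only with matrix mechanisms.

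Several of our tools have precedents in other areas. Counting singular values by cutting time into intervals is classical for Volterra operators~\citep{eeh}. Our tree that cycles through all labels is in the spirit of universal trees for parity games~\citep{universal}. Extracting an attracting subspace from a gap between contraction rates is the idea behind dominated splittings~\citep{bg}. Our adversary's restarts resemble lower bounds for online coloring~\citep{gl}. We prove the versions that we need.

\begin{table}[t]
\caption{Standard deviation at unit sensitivity, relative to the offline optimum}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Mechanism & Workloads & Known in advance & Error\\
\midrule
Square root~\citep{fhu,huu} & counting & entries, $n$ & $\gamma_n+O(1)$\\
Logarithmic Toeplitz~\citep{jf} & counting & entries & $O(\gamma_t(\log\log t)^{1/2+\alpha})$\\
Tuned doubling~\citep{aajkw}$^*$ & counting & entries & $(1+o(1))\gamma_t$\\
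Schedule-aware~\citep{ka} & exponential schedule & entries, $n$ & $O(\gamma_n)$\\
Online factorization~\citep{ntu} & arbitrary & $n$ & $\widetilde O(\gamma_n)\log^3 n$\\
\midrule
\textbf{Theorem~\ref{thm:upper}} & bounded, order $d$ & $d$ & $d\gamma_t+O(d^6(1+\gamma_t)^{2/3})$\\
\textbf{Corollary~\ref{cor:sgd}} & SGD, momentum $\le\beta<1$ & $\beta$ & $\gamma_t+O_\beta((1+\gamma_t)^{2/3})$\\
\textbf{Theorem~\ref{thm:lower}} (lower bound) & bounded, order $d$ & $d$ & $\Omega(d\gamma_n)$\\
\bottomrule
\end{tabular}

\smallskip
\textit{($*$) Stated there for root mean squared error. $\widetilde O$ hides factors logarithmic in the normalized optimum.}
\end{table}

\section{Overview of Results}

\subsection{Preliminaries and Notation}

Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. We write $\norm{X}_*$ for the trace norm of a matrix and $\norm X$ for its operator norm.

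We regard rows and columns as \textit{events} in a single linear order, and an entry is zero unless its column precedes its row. For a workload, the order is column $1$, row $1$, column $2$, and so on. A matrix has \textit{cut rank} at most $d$ if, for every cut in this order, the later rows restricted to the earlier columns have rank at most $d$. This holds for recurrences of order $d$. All our procedures are online, so it suffices to analyze them on finite streams.

A factorization has \textit{cost} at most $C$ if $\norm{L_t}_2^2\le C$ and $\norm{R_j}_2^2\le C$ for all $t,j$. The least offline cost is $\gamma_2$. Both online and offline, costs add when matrices are added, and a direct sum costs the maximum of its parts. A rank-one matrix has $\gamma_2$ equal to its largest absolute entry.

For a probability distribution $w$ on the events, let $A^w_{tj}=\sqrt{w_tw_j}A_{tj}$. We use the standard identities (see~\citep{lss} for the second)
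\begin{equation}\label{eq:dual}
 2\norm{A^w}_*=\inf_{LR=A}\Big(\sum_tw_t\norm{L_t}_2^2+\sum_jw_j\norm{R_j}_2^2\Big),
 \qquad \gamma_2(A)=\max_w2\norm{A^w}_*.
\end{equation}
The first shows that $\norm{A^w}_*$ is concave in $w$.

Let $M_N$ be the $N\times N$ lower-triangular all-ones matrix, and let $S_N=M_N-\Id$. The square-root factorization~\citep{fhu} has Toeplitz coefficients $\binom{2k}k4^{-k}$, which are at most $(\pi k)^{-1/2}$ for $k\ge1$. It factors both $M_N$ and $S_N$ online at cost at most $(\ln N)/\pi+2$. In the other direction,
\begin{equation}\label{eq:trace}
 \norm{M_N}_*=\norm{S_{N+1}}_*\ge\norm{S_N}_*\ge (N\ln N)/\pi.
\end{equation}
Indeed, the nonzero singular values of $S_N$ are $\big(2\sin\frac{(2k-1)\pi}{4N-2}\big)^{-1}$ for $1\le k<N$. Their sum is at least $(2N-1)\ln(2N-1)/(2\pi)$, and convexity of $x\ln x$ gives the claim. In particular $\gamma_2(M_N)\ge(\ln N)/\pi$.

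\subsection{Main Results}

\begin{theorem}\label{thm:upper}
For every $d\ge1$ there is an online factorization with the following properties on every bounded recurrence of order $d$, finite or infinite:
\begin{itemize}\setlength\itemsep{1pt}
\item \textbf{Bounded Sensitivity}: $\norm{R_j}_2\le1$ for every $j$.
\item \textbf{Competitive Error}: $\norm{L_t}_2\le d\,\gamma_t+O\big(d^6(1+\gamma_t)^{2/3}\big)$ for every $t$.
\end{itemize}
It is given neither the stream length nor any bound on $\gamma_t$.
\end{theorem}

\begin{corollary}\label{cor:private}
For every $d$ and $\rho>0$ there is a $\rho$-zCDP mechanism for bounded recurrences of order $d$ revealed online. For any fixed coefficient sequence, its error at time $t$ is a centered Gaussian with standard deviation at most $\big(d\gamma_t+O(d^6(1+\gamma_t)^{2/3})\big)/\sqrt{2\rho}$.
\end{corollary}

\begin{theorem}\label{thm:lower}
Fix $d\ge1$, $\Gamma\ge1$, and a deterministic online factorization with sensitivity at most one on bounded recurrences of order $d$. There is a finite bounded recurrence of order $d$ on which
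\[
 \gamma_2(A)\le\Gamma\qquad\text{and}\qquad\max_t\norm{L_t}_2\ge d\,\Gamma/2000.
\]
For $d=2$, the last bound can be replaced by $c\,\Gamma$ for any $c<\sqrt2$.
\end{theorem}

Since $\Gamma$ is arbitrary, no lower-order term can absorb this loss. We prove the theorems in Sections~\ref{sec:upper} and~\ref{sec:lower}. Corollary~\ref{cor:private} follows from the Gaussian mechanism. Section~\ref{sec:ext} treats gradient descent, personalized guarantees and adaptive coefficients.

\subsection{Technical Overview}

The central case is $F_t=\Id$, where $A_{tj}=\ip{h_t}{g_j}$. Suppose that an interval is split into $N$ pieces. The entries between different pieces form a vector-valued counting problem. For any positive definite \textit{label} $U$, the square-root factorization serves these entries, charging about $\frac{\ln N}\pi g_j^\top Ug_j$ to column $j$ and $\frac{\ln N}\pi h_t^\top U^{-1}h_t$ to row $t$. We want to recurse inside the pieces, but the right pieces and labels depend on the future.

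We therefore try all labels from a finite net, in cyclic order. Each label is kept while the \textit{offline} problem on the current piece, with its accumulated charges, stays within budget. If a whole cycle fails, the minimax theorem gives a dual certificate that the elapsed interval is hard. A chain rule for the trace norm combines many certificates into one that exceeds the parent's budget, which bounds the number of cycles. Trying the wrong labels multiplies the number of pieces by the size of the net. This adds only its logarithm to the charges, so the leading constant is preserved.

A general recurrence can forget some directions of its state while retaining others. We build $d$ nested partitions of time according to how many directions survive. Each level is close to an instance with $F_t=\Id$ and costs about $\gamma_2(A)$. This gives the factor $d$.

The lower bound combines two ways of punishing an early decision. If the algorithm leaves a counter noisy, the adversary attaches that noise to the queries of another computation, which it restarts until every query is affected. If the algorithm makes the counter accurate, some inputs have spent privacy budget, and the adversary carries those inputs into the next level. An offline algorithm knows which queries and inputs will be singled out and protects them. Each level uses five state variables and increases the forced online error by a constant, while the offline error stays bounded.

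\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Throughout this section, $\varepsilon\in(0,1]$ and $\delta\in(0,1]$ are approximation parameters, unrelated to privacy.

\subsection{Two Tools}

The first tool is the binary tree mechanism~\citep{chan,dwork} combined with John's theorem~\citep{john}. That theorem says that a symmetric convex body in dimension $D$ can be mapped linearly so that it lies between the Euclidean balls of radii $1$ and $\sqrt D$.

\begin{lemma}[Checkpoints]\label{lem:check}
Suppose that columns are deposited, in at most $N$ batches, into a state of dimension at most $D$. The state evolves by linear maps, each row is a linear functional of the current state, and all of these are revealed online. If all entries have absolute value at most a known $a$, then the online cost is at most $a\sqrt D\log_2(2N)$. The procedure need not know $N$.
\end{lemma}

\begin{proof}
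For one batch with state vectors $u_j$, apply John's theorem to $\operatorname{conv}\{\pm u_j\}$ in its span. In the resulting coordinates $\norm{u_j}_2\le\sqrt D$. Each later row is a functional bounded by $a$ on this body, so it has Euclidean norm at most $a$. Measuring the coordinates of $\sum_ju_jx_j$ and rescaling gives cost $a\sqrt D$. We call this a \textit{checkpoint}. In general, take a checkpoint of each dyadic group of batches when the group is complete. Each row and column uses at most one group of each size.
\end{proof}

\begin{lemma}[Chain rule]\label{lem:chain}
Let $X$ have cut rank at most $d$, and partition its events into intervals. Write $X=D+Y$, where $D=\bigoplus_iD_i$ contains the entries within intervals. Then
\[
 \norm X_*\ge\norm D_*+\frac{\norm Y_*}{1+\varepsilon}-\frac{4d}\varepsilon\sum_i\norm{D_i}.
\]
\end{lemma}

\begin{proof}
Let $n(Z,\lambda)$ count the singular values of $Z$ that exceed $\lambda$. Fix $\lambda>0$. Call interval $i$ large if $\norm{D_i}>\varepsilon\lambda$, and let $m(\lambda)$ be the number of large intervals. Obtain $Y'$ from $Y$ by zeroing the rows and columns of large intervals. The rows of $Y$ in one interval have rank at most $d$, and so do its columns. Hence $Y-Y'$ has rank at most $2d\,m(\lambda)$.

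Now $D+Y'=D_{\rm large}\oplus(D_{\rm small}+Y')$, and $\norm{D_{\rm small}}\le\varepsilon\lambda\le\lambda$. By Weyl's inequalities,
\begin{align*}
 n(X,\lambda)&\ge n(D,\lambda)+n(Y',(1+\varepsilon)\lambda)-2d\,m(\lambda)\\
 &\ge n(D,\lambda)+n(Y,(1+\varepsilon)\lambda)-4d\,m(\lambda).
\end{align*}
Integrate over $\lambda\in(0,\infty)$.
\end{proof}

\subsection{Recurrences That Never Forget}

\begin{proposition}\label{prop:core}
Suppose that columns and rows arrive in any order, carrying vectors $g_j$ and $h_t$ in the Euclidean unit ball of $\R^d$, and that $A_{tj}=\ip{h_t}{g_j}$ whenever $j$ precedes $t$. Given $B\ge\gamma_2(A)$, there is an online factorization of cost $(1+4\varepsilon)B+O(d^3/\varepsilon^2)$.
\end{proposition}

For a distribution $w$ on events, put
\[
 G(w)=\sum_jw_jg_jg_j^\top,\qquad H(w)=\sum_tw_th_th_t^\top,\qquad
 \varphi(w)=\norm{H(w)^{1/2}G(w)^{1/2}}_*.
\]
Then $\tr G(w)+\tr H(w)\le1$. By polar decomposition, $\varphi(w)$ is the trace norm of the untruncated matrix $(\sqrt{w_tw_j}\ip{h_t}{g_j})_{t,j}$. Comparing Frobenius norms therefore gives $\norm{A^w}\le\varphi(w)$.

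A \textit{charge} $c$ assigns a nonnegative number $c_e$ to each event $e$. For a nonempty interval $I$ and $\kappa\ge0$, define
\[
 \Phi_\kappa(I,c)=\max_{w\text{ supported on }I}\Big(2\norm{A^w}_*+\sum_ew_ec_e+2\kappa\varphi(w)\Big).
\]
This is monotone in $I$, and $\Phi_\kappa(\{e\},c)=c_e$. A label $U\succ0$ defines the charge $c^U$ with $c^U_j=g_j^\top Ug_j$ on columns and $c^U_t=h_t^\top U^{-1}h_t$ on rows.

\begin{lemma}[Few hard intervals]\label{lem:few}
For $\kappa\ge2$ there is an integer $K=K(\kappa,\delta)$ with
\[
 \frac{\ln K}\pi\le(1+\varepsilon)\kappa+O\Big(\frac d\varepsilon+d^2\ln\frac{d\kappa}{\varepsilon\delta}\Big)
\]
and the following property. If $\Phi_0(I,c)\le b$, then $I$ does not contain $K$ disjoint intervals $J$ with $\Phi_\kappa(J,c)>b+\delta$.
\end{lemma}

\begin{proof}
Set
\[
 N=\big\lceil e^{\pi(1+\varepsilon)(\kappa+4d/\varepsilon)}\big\rceil,\qquad
 \tau=\frac\delta{4((\ln N)/\pi+2)},\qquad K=N\lceil2d/\tau\rceil^{2d^2}.
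\]
Suppose there are $K$ such intervals, and choose a maximizing distribution on each. The entries of $G^{1/2}$ and $H^{1/2}$ lie in $[-1,1]$. By the pigeonhole principle, there are $N$ of these distributions whose matrices $G^{1/2}$ agree to within $\tau$ in Frobenius norm, and likewise for $H^{1/2}$. Call them $w_1,\ldots,w_N$, in time order, with associated $G_i,H_i,\varphi_i$. Let $w$ and $\bar\varphi$ be the averages of the $w_i$ and $\varphi_i$.

Apply Lemma~\ref{lem:chain} to $A^w$, restricted to the $N$ intervals. The diagonal blocks are $A^{w_i}/N$, so their operator norms sum to at most $\bar\varphi$. By polar decomposition in each interval, $Y$ has the same trace norm as the block matrix
\[
 \frac1N\Big((S_N)_{ii'}\,H_i^{1/2}G_{i'}^{1/2}\Big)_{i,i'}.
\]
For any matrices $P_i,Q_i$, tensoring with an optimal factorization of $S_N$ gives
\[
 \big\lVert\big((S_N)_{ii'}P_iQ_{i'}\big)_{i,i'}\big\rVert_*
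 \le\gamma_2(S_N)\Big(\sum_i\norm{P_i}_F^2\Big)^{1/2}\Big(\sum_i\norm{Q_i}_F^2\Big)^{1/2}.
\]
Choose $p$ with $\varphi_p\ge\bar\varphi$. Replacing every $H_i$ by $H_p$, and then every $G_i$ by $G_p$, changes the trace norm by at most $2\tau\gamma_2(S_N)\le\delta/2$. The result is $N^{-1}S_N\otimes H_p^{1/2}G_p^{1/2}$. By~\eqref{eq:trace}, we get $\norm Y_*\ge\bar\varphi(\ln N)/\pi-\delta/2$. The chain rule and the choice of $N$ now give
\[
 \norm{A^w}_*\ge\frac1N\sum_i\norm{A^{w_i}}_*+\kappa\bar\varphi-\frac\delta2.
\]
Thus $2\norm{A^w}_*+\sum_ew_ec_e>b$, a contradiction.
\end{proof}

\begin{lemma}[A label exists]\label{lem:label}
For $\kappa\ge2$ there is a finite set of labels $\mathcal U(\kappa,\delta)$, with $\ln|\mathcal U(\kappa,\delta)|=O(d^2\ln(d\kappa/\delta))$, such that for every $J$ and $c$ some $U\in\mathcal U(\kappa,\delta)$ satisfies
\[
 \Phi_0(J,c+\kappa c^U)\le\Phi_\kappa(J,c)+\delta.
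\]
\end{lemma}

\begin{proof}
We have $\sum_ew_ec^U_e=\tr(GU)+\tr(HU^{-1})$, where $G=G(w)$ and $H=H(w)$. If $G,H\succ0$, this equals $2\varphi(w)$ at $U=G^{-1/2}(G^{1/2}HG^{1/2})^{1/2}G^{-1/2}$. Adding small multiples of $\Id$ to $G$ and $H$ shows that the infimum over $U$ is always at most $2\varphi(w)$.

Let $\tau=\delta/(2\kappa)$ and $\mathcal K=\{U:\tau\Id\preceq U\preceq\tau^{-1}\Id\}$. Clipping the eigenvalues of $U$ to $[\tau,1/\tau]$ increases each of $U$ and $U^{-1}$ by at most $\tau\Id$. So the minimum over $\mathcal K$ is at most $2\varphi(w)+\tau$.

The continuous function $2\norm{A^w}_*+\sum_ew_e(c_e+\kappa c_e^U)$ is concave in $w$ and convex in $U$, and both domains are compact and convex. By the minimax theorem, some $U\in\mathcal K$ has $\Phi_0(J,c+\kappa c^U)\le\Phi_\kappa(J,c)+\kappa\tau$. Let $\mathcal U\subset\mathcal K$ be a $\tau^3$-net in operator norm, of size at most $\lceil2d/\tau^4\rceil^{d^2}$. Moving to the net changes $U$ and $U^{-1}$ by at most $\tau$, which costs another $\kappa\tau$.
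\end{proof}

\begin{algorithm}[t]
\caption{Splitting a Node of Depth $k$ with Charge $c$}
\label{alg:split}
\begin{algorithmic}
\Require A cyclic order on $\mathcal U(\kappa_{k+1},\delta_{k+1})$
\State Open an empty child $J$ with the first label $U$
\For{each event $e$ that enters this node}
  \While{$\Phi_0(J\cup\{e\},\,c+\kappa_{k+1}c^U)>B_{k+1}$}
    \State Close $J$, advance $U$ to the next label, and open a new empty child $J$
  \EndWhile
  \State Pass $e$ to $J$, a node of depth $k+1$ with label $U$ and charge $c+\kappa_{k+1}c^U$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
For a sufficiently large absolute constant $C$, set
\[
 \kappa_k=\frac{Cd^3}{\varepsilon^2}(1+\varepsilon)^k,\qquad\delta_k=2^{-k},\qquad
 B_0=B+\kappa_0,\qquad B_{k+1}=B_k+2\delta_{k+1}.
\]
We build a tree of intervals online. The root contains all events and has label $\Id$ and charge $\kappa_0c^{\Id}$. Each node is split by Algorithm~\ref{alg:split}. Every nonempty node $(I,c)$ at depth $k$ satisfies $\Phi_0(I,c)\le B_k$. This follows from~\eqref{eq:dual} at the root and is enforced by the algorithm elsewhere.

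\smallskip\noindent\textbf{Number of Children.} Fix such a node, and abbreviate $\kappa=\kappa_{k+1}$ and $\delta=\delta_{k+1}$. Call a subinterval $J$ \textit{hard} if $\Phi_\kappa(J,c)>B_k+\delta$. No singleton is hard. Divide the children into consecutive rounds, each of which uses every label once.

Consider a round whose children have all been closed. Let $J$ consist of its events together with the event that closed its last child. Then $J$ is hard. Otherwise Lemma~\ref{lem:label} gives a label that passes the algorithm's test on every subinterval of $J$, and the child with that label could not have been closed. In particular, every completed round contains an event. The hard intervals from rounds $1,3,5,\ldots$ are therefore disjoint. By Lemma~\ref{lem:few}, the node has at most $n_k:=2K(\kappa,\delta)|\mathcal U(\kappa,\delta)|$ children. Moreover,
\begin{equation}\label{eq:arity}
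 \frac{\ln n_k}\pi+2\le(1+\varepsilon)^2\kappa_k+O\Big(\frac d\varepsilon+d^2\ln\frac{d\kappa_0}\varepsilon+d^2k\Big)
 \le(1+4\varepsilon)\kappa_k.
\end{equation}
The last step holds for large $C$ because $\varepsilon\kappa_k\ge Cd^3/\varepsilon+Cd^3k$.

\smallskip\noindent\textbf{Cost.} A node with label $U$ serves the entries between its different children. When a child closes, the vector $\sum_jU^{1/2}g_jx_j$, summed over that child, becomes the next input to a square-root counter. Row $t$ applies $U^{-1/2}h_t$ to the prefix sum over closed children. By~\eqref{eq:arity}, this adds at most $(1+4\varepsilon)\kappa_kc^U_e$ to the squared norm of each event $e$ in the node.

Summed over the nodes of depths $0,\ldots,k$ that contain $e$, this is $1+4\varepsilon$ times the charge of $e$ at depth $k$. That charge is at most $B_k\le B+\kappa_0+2$, which proves the cost bound.

\smallskip\noindent\textbf{Validity.} For every label, $c^U_j+c^U_t\ge2|\ip{h_t}{g_j}|$. So if $j$ and $t$ share a node at depth $k$, then $\kappa_k|A_{tj}|\le B+\kappa_0+2$. Every nonzero entry is therefore separated at a finite depth and is served by exactly one node. A row needs only finitely many depths. Expanding nodes and appending measurements when they are first needed gives a finite procedure at each step.
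\end{proof}

\subsection{Separating the Time Scales}

A \textit{normed recurrence} comes with normed subspaces $E_t\subseteq\R^d$, known at time $t$, such that $F_t:E_{t-1}\to E_t$ is a contraction, $g_t\in E_t$ has norm at most one, and $h_t$ has dual norm at most one on $E_t$. Its entries lie in $[-1,1]$. Conversely, every bounded recurrence can be normed online: give $E_t$ the unit ball
\[
 \operatorname{conv}\{\pm F_t\cdots F_{j+1}g_j:j\le t\}.
\]

The \textit{gain} of a map $T$ on a subspace $W$ is the minimum of $\norm{Tv}$ over unit vectors $v\in W$. Let $b_m(T)$ be the largest gain on a subspace of dimension $m$, or zero if there is no such subspace. Put $\theta=1/(2d)$. We say that a normed recurrence has \textit{$\nu$ slow modes at scale $p$}, where $1\le\nu\le d$, if every product of $p$ consecutive maps $F_t$ has $b_{\nu+1}\le\theta$. This always holds with $\nu=d$ and $p=1$.

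\begin{lemma}[Attraction]\label{lem:attract}
Let $T=T_r\cdots T_1$ be a product of contractions between normed spaces of dimension at most $d$, with $b_{m+1}(T_i)\le\theta$ for all $i$. If $T$ has gain at least $\theta/2$ on an $m$-dimensional subspace $W$, then
\[
 \operatorname{dist}(Tu,TW)\le12d\,2^{-r/d}\norm u\qquad\text{for every }u.
\]
\end{lemma}

\begin{proof}
Take $\norm u=1$ and suppose $\Delta:=\operatorname{dist}(Tu,TW)>0$. Note that $\Delta\le1$. For $v=w+\lambda u$ with $w\in W$, we have $\norm{Tv}\ge|\lambda|\Delta$ and $\norm{Tv}\ge\frac\theta2\norm w-|\lambda|$. Hence $\norm v\le6\norm{Tv}/(\theta\Delta)$. So $T$ has gain at least $\theta\Delta/6$ on $V_0=W+\R u$, which has dimension $k=m+1\le d$.

Let $V_i=T_iV_{i-1}$, with unit ball $\mathcal B_i$. There is a unit vector $v\in V_{i-1}$ with $\norm{T_iv}\le\theta$. Choose a functional $f$ of norm one on $V_{i-1}$ with $f(v)=1$, and put $Z=\mathcal B_{i-1}\cap\ker f$. Use product volume on $\R v\oplus\ker f$. The central section of a symmetric convex body is the largest among parallel sections, so $\vol\mathcal B_{i-1}\le2\vol Z$. The preimage of $\mathcal B_i$ in $V_{i-1}$ contains $Z$ and $\pm v/\theta$, so its volume is at least $2\vol Z/(k\theta)$. Therefore
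\[
 \vol(T_i\mathcal B_{i-1})/\vol\mathcal B_i\le k\theta\le1/2.
\]
These ratios multiply, and $T\mathcal B_0\supseteq(\theta\Delta/6)\mathcal B_r$. Thus $(\theta\Delta/6)^k\le2^{-r}$, which gives the claim.
\end{proof}

\begin{proposition}\label{prop:general}
Given $B\ge\gamma_2(A)$, a normed recurrence of order $d$ with $\nu$ slow modes at a known scale $p$ has an online factorization of cost
\[
 \nu(1+O(\varepsilon))B+O\big(d^6/\varepsilon^2+\sqrt d\ln(2p)\big).
\]
\end{proposition}

\begin{proof}
\textbf{Nested Partitions.} Let $\mathcal P_{\nu+1}$ divide time into blocks of $p$ steps. For $m=\nu,\ldots,1$, form $\mathcal P_m$ by merging consecutive blocks of $\mathcal P_{m+1}$. Close the merged block at the first end of a sub-block at which the product of its maps $F_t$ has $b_m\le\theta$. All these partitions are built online.

The entries within blocks of $\mathcal P_{\nu+1}$ cost $\sqrt d\log_2(2p)$ by Lemma~\ref{lem:check}. The transfer map of a closed block of $\mathcal P_1$ has norm at most $1/2$. Hence the entries between two blocks of $\mathcal P_1$ with $r\ge0$ blocks in between are at most $2^{-r}$. For fixed $r$ they form a direct sum, so checkpoints serve all of them at total cost $\sum_r2^{-r}\sqrt d=2\sqrt d$.

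Every remaining entry lies, for exactly one $m\in\{1,\ldots,\nu\}$, within a block of $\mathcal P_m$ and between two of its sub-blocks. Fix $m$ and such a block. It suffices to serve these entries at cost $(1+O(\varepsilon))B+O(d^5/\varepsilon^2)$.

Let $\zeta=\varepsilon/(100d^2)$, and let $r_0$ be the least integer with $12d\,2^{-r_0/d}\le\zeta$. Group the sub-blocks into \textit{segments} $0,1,\ldots,n$ of $r_0$ sub-blocks each. The last segment may be shorter, and $n$ is not known online. Entries between sub-blocks of the same segment cost $\sqrt d\log_2(2r_0)=O(d/\varepsilon)$. Let $Y$ contain the entries between different segments. For any distribution $w$, the diagonal block of $A^w$ on a segment has operator norm at most half the mass of that segment. Lemma~\ref{lem:chain} and~\eqref{eq:dual} therefore give
\begin{equation}\label{eq:Y}
 \gamma_2(Y)\le(1+\varepsilon)(B+4d/\varepsilon).
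\end{equation}
One checkpoint serves the columns of segment $0$ in $Y$, so assume $n\ge2$.

\smallskip\noindent\textbf{Finding the Slow Subspace.} For $0\le i\le i'<n$, let $T_{i\to i'}$ be the transfer map from the end of segment $i$ to the end of segment $i'$. If a product of contractions has gain at least $b$ on a subspace, then each consecutive subproduct has gain at least $b$ on the corresponding image of that subspace. The block was still open at the end of segment $n-1$. Hence $T_{0\to n-1}$ has gain at least $\theta$ on some $m$-dimensional subspace $W^*$.

The algorithm does not know $W^*$. At the end of segment $1$, it chooses any $m$-dimensional subspace on which $T_{0\to1}$ has gain at least $\theta$, and lets $W$ be its image. A unit vector $v\in W$ has a preimage of norm at most $1/\theta$. By Lemma~\ref{lem:attract}, $v$ is within $\zeta/\theta$ of $T_{0\to1}W^*$. So
\[
 \norm{T_{1\to n-1}v}\ge\theta(1-\zeta/\theta)-\zeta/\theta\ge\theta/2.
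\]
Thus $T_{i\to i'}$ has gain at least $\theta/2$ on $T_{1\to i}W$ whenever $1\le i\le i'<n$. Applying Lemma~\ref{lem:attract} again gives, for $i,r\ge1$ with $i+r<n$,
\begin{equation}\label{eq:close}
 \operatorname{dist}(T_{i\to i+r}u,\ T_{1\to i+r}W)\le\zeta^r\norm u.
\end{equation}

\smallskip\noindent\textbf{Delaying the Columns.} The approximation in~\eqref{eq:close} improves with time, so we delay each segment for as long as its entries are small. \textit{Activate} segment $i\ge1$ at the first row $t$ with the following property: $t$ lies in a segment $i+r+1$ with $r\ge0$, and $|A_{tj}|>2^{-r}$ for some column $j$ of segment $i$. Call $r$ the \textit{lag} and $(t,j)$ a \textit{witness}. Since entries are at most one, $r\ge1$. A segment may never be activated.

Before activation, the entries between segments $i$ and $i+r+1$ are at most $2^{-r}$. As above, checkpoints serve all such entries at total cost $2\sqrt d$.

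On activation with lag $r$, use~\eqref{eq:close} to write the state vector of each column $j$ of the segment, at the end of segment $i+r$, as
\[
 T_{1\to i+r}\hat g_j+e_j,\qquad\hat g_j\in W,\quad\norm{\hat g_j}\le4/\theta=8d,\quad\norm{e_j}\le\zeta^r.
\]
For a row $t$ after segment $1$, let $\hat h_t$ be the functional on $W$ that transports a vector to time $t$ and applies $h_t$. Its norm is at most one. From the activating row onward,
\begin{equation}\label{eq:split}
 A_{tj}=\hat h_t(\hat g_j)+\mathrm{res}_{tj},\qquad|\mathrm{res}_{tj}|\le\zeta^r,
\end{equation}
where the residual is obtained by transporting $e_j$.

\smallskip\noindent\textbf{The Residuals Are Cheap.} Let $N_r$ be the number of segments activated with lag $r$. We claim that, when $N_r>0$,
\begin{equation}\label{eq:Nr}
 \ln N_r\le7\cdot2^rB+O(d(r+\ln d)).
\end{equation}
Keep every $(r+2)$-th such segment, so that each witness row precedes the next witness column. The ball of radius $8d$ in $W$ can be divided into $(O(d^22^r))^d$ sets of diameter at most $2^{-r}/(25d)$. Suppose that $N$ of the kept witnesses have their vectors $\hat g_j$ in the same set.

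Take the $N\times N$ submatrix of $A$ on these witnesses, and divide each row by its diagonal entry. The result has $\gamma_2\le2^rB$. By~\eqref{eq:split}, it differs from $M_N$ entrywise by at most
\[
 \frac1{25d}+2(2\zeta)^r\le\frac2{25d}.
\]
The difference is the workload of a recurrence of order $d+1$. By Lemma~\ref{lem:check}, its $\gamma_2$ norm is at most $\frac{2\sqrt{d+1}}{25d}\log_2(2N)\le\frac16\ln(2N)$. Hence $(\ln N)/\pi\le2^rB+\frac16\ln(2N)$, so $\ln N\le7\cdot2^rB+1$. This proves~\eqref{eq:Nr}.

Serve the residuals of each lag by Lemma~\ref{lem:check}, with one batch per activation. The total cost is at most
\[
 \sum_{r\ge1:\,N_r>0}\zeta^r\sqrt d\log_2(2N_r)=O(\varepsilon B+1).
\]

\smallskip\noindent\textbf{The Main Term.} Let $\hat A$ contain the terms $\hat h_t(\hat g_j)$ in~\eqref{eq:split}. We have factored $Y-\hat A$ at cost $O(\varepsilon B+\sqrt d)$. With~\eqref{eq:Y}, this gives a bound, known in advance,
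\[
 \gamma_2(\hat A)\le B':=(1+O(\varepsilon))B+O(d/\varepsilon).
\]
Treat each column as arriving just before its activating row. In John coordinates on $W$, we have $\norm{\hat g_j}_2\le8d^{3/2}$ and $\norm{\hat h_t}_2\le1$. Apply Proposition~\ref{prop:core} to $\hat A/(8d^{3/2})$ and rescale. This serves $\hat A$ at cost $(1+4\varepsilon)B'+O(d^{9/2}/\varepsilon^2)$, as required.
\end{proof}

\subsection{Removing the Bound on the Optimum}\label{sec:anytime}

Consider a normed recurrence with $\nu$ slow modes at scale $p$, and put $\Lambda=d^6+\sqrt d\ln(2p)$. Let phase $k$ consist of the times with $\max\{1,\lceil\gamma_t\rceil\}=k$. The phases are intervals and can be recognized online. Within phase $k$, apply Proposition~\ref{prop:general} with $B=k$ and $\varepsilon=k^{-1/3}$. The cost is at most $C_k=\nu k+O(\Lambda k^{2/3})$.

Let $\mu_k=k^{-1/3}/2$. Rescale this factorization to have squared column norms at most $1-\mu_k$ and squared row norms at most $C_k^2/(1-\mu_k)$. When the phase ends, take one checkpoint of its columns, scaled to have squared column norms at most $\mu_k$ and squared row norms at most $d/\mu_k$. This checkpoint serves all later phases.

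The sensitivity is at most one. For a row $t$ in phase $k$,
\[
 \norm{L_t}_2\le\frac{C_k}{\sqrt{1-\mu_k}}+\Big(\sum_{i<k}\frac d{\mu_i}\Big)^{1/2}\le\nu k+O(\Lambda k^{2/3}).
\]
Since $k\le1+\gamma_t$, we conclude that
\begin{equation}\label{eq:final}
 \norm{L_t}_2\le\nu\gamma_t+O\big(\Lambda(1+\gamma_t)^{2/3}\big).
\end{equation}
Taking $\nu=d$ and $p=1$ proves Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We describe the adversary as a program whose registers hold linear combinations of the inputs. In one step it may apply a linear map to its registers, add the current input to a register, or \textit{probe} a linear combination of registers. Unused coefficients $g_t,h_t$ are zero. An execution with $d$ registers is a recurrence of order $d$.

Identify a probe with its vector $a$ of input coefficients. An \textit{answer} to $a$ is a vector $\ell$ such that $\ip\ell{R_j}=a_j$ for all $j$, where $R_j$ is the final value of column $j$. The factorization supplies the answer $L_t$. It is deterministic, so a program that reacts to its answers defines a fixed recurrence. For a distribution $q$ on columns, let $\Var_q(R)=\mathbb E_q\norm{R_j-\mathbb E_qR_j}_2^2$. Unit sensitivity implies $\Var_q(R)\le1$.

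Fix an integer $K\ge1$ and a number $0<\xi\le1/K$.

\paragraph{Tags.} Let $Q=K^3$. For $z\in\{1/K,2/K,\ldots,1\}^3$, normalize $(1,z)$ to a unit vector in $\R^4$. Call these vectors $u_1,\ldots,u_Q$. For $u\in\{0,u_1,\ldots,u_Q\}$, put $\lambda_m(u)=1-\ip{u_m}u^2+1/K$. Then
\begin{equation}\label{eq:tags}
 \frac1Q\sum_{m=1}^Q\frac1{\lambda_m(u)}\le417.
\end{equation}
This is clear for $u=0$. For tags $u_m,u$ coming from $z,z'$, Lagrange's identity gives $1-\ip{u_m}u^2\ge\norm{z-z'}_2^2/16$. At most $26r^2$ grid points have $\ell_\infty$ distance $r/K$ from $z'$. So the sum is at most $K+\sum_{r=1}^K26r^2\cdot16K^2/r^2\le417Q$.

\paragraph{Odometers.} An \textit{odometer} has weights $a_1,\ldots,a_Q$ and lengths $N_1,\ldots,N_Q$. It visits the indices $\omega\in[N_1]\times\cdots\times[N_Q]$ in lexicographic order. For each prefix $\sigma$ of length $m\ge1$ it has an item of \textit{type} $m$. This item is inserted with weight $a_m$ just before the first index that extends $\sigma$. At each index, the odometer queries the weighted sum of the items inserted so far.

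We can choose $a_1,N_1,a_2,N_2,\ldots$ in this order, with all weights as small as we wish, so that
\begin{equation}\label{eq:odo}
 a_m\Big(\frac{\ln N_m}\pi-2\Big)\ge Q^{-1/2},\qquad
 \gamma_2(\text{columns of type }m)\le(1+\xi)Q^{-1/2}.
\end{equation}
To see this, take the least $N_m$ that satisfies the first condition. The type-$m$ entries whose row and column share their first $m-1$ digits form a direct sum of copies of $a_mM_{N_m}$, with repeated rows. They cost at most $Q^{-1/2}+5a_m$. The other entries form at most $(N_1\cdots N_{m-1})^2$ constant blocks with entries at most $a_m$. So the second condition holds when $a_m$ is small enough.

\begin{lemma}\label{lem:odo}
Suppose that vectors $\ell_\omega$ and $r_\sigma$ factor an odometer, and that $\norm{\ell_\omega}_2^2\le b$ for all $\omega$. From the $\ell_\omega$ alone, one can choose a type $m$ and a set of type-$m$ items whose vectors $r_\sigma$ have variance at least $1/b$ under the uniform distribution.
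\end{lemma}

\begin{proof}
For a prefix $\sigma$, let $\ell_\sigma$ be the average of $\ell_\omega$ over its extensions. Revealing the digits of a uniform index gives a martingale, whose increments are orthogonal. So for some $m$ and some prefix $\sigma$ of length $m-1$, the vectors $\ell_{\sigma i}$, $i\in[N_m]$, have variance at most $b/Q$.

Write $N=N_m$, and let $\Pi$ be the projection onto zero-sum vectors. The matrix $(\ip{\ell_{\sigma i}}{r_{\sigma i'}})_{i,i'}$ is $a_mM_N$. Centering both families turns it into $a_m\Pi M_N\Pi$. The difference $M_N-\Pi M_N\Pi$ is a sum of two rank-one matrices of norm at most $N$. By~\eqref{eq:trace} and~\eqref{eq:odo},
\[
 N\sqrt{\Var_i(\ell_{\sigma i})\Var_i(r_{\sigma i})}\ge a_m\norm{\Pi M_N\Pi}_*\ge NQ^{-1/2}.\qedhere
\]
\end{proof}

\paragraph{The Adversary.} We define programs $\mathcal A_k(V)$ for $0\le k\le K$. They share one \textit{output} register. Each level $k\ge1$ adds a \textit{sum} register and four \textit{tag} registers, so $\mathcal A_k$ uses $5k+1$ registers. A run starts with its registers at zero and ends with all but the output at zero. The program $\mathcal A_0$ puts one fresh input in the output register.

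Suppose that $\mathcal A_k$ is defined and makes at most $T\ge1$ probes, whatever $V$ and the answers are. Pad it with zero probes so that it makes exactly $T$. Set $\beta_k=2/(k+2)$. For $i=T,\ldots,1$, choose a scale $\alpha_i>0$ and then an odometer $\mathcal O_i$ with weights $a_{i,m}\le\alpha_i^2$. Algorithm~\ref{alg:adv} defines $\mathcal A_{k+1}$ from these choices.

It remains to specify the scales. The \textit{actions} of a call to \textsc{Advance} are its own insertions, recursive calls and probe pairs. The total number of actions of all calls \textsc{Advance}$(i)$ has a bound $n_i$ that depends only on $\mathcal O_i,\ldots,\mathcal O_T$. We take
\begin{equation}\label{eq:scales}
 \alpha_T=\xi,\qquad\alpha_{i-1}=\min\{\alpha_i,\ \xi/(Tn_i^2)\}.
\end{equation}
The length of $\mathcal A_{k+1}$ is again bounded independently of $V$ and the answers.

\begin{algorithm}[t]
\caption{The Adversary $\mathcal A_{k+1}(V)$}
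\label{alg:adv}
\begin{algorithmic}
\State Call \Call{Advance}{$T$} and let the monitored run finish
\State Keep its output, clear \textit{sum} and \textit{tag}, and halt
\Statex
\Procedure{Advance}{$i$}
  \If{$i=0$} start a \textit{monitored} run of $\mathcal A_k((1-\beta_k)V)$, suspend it, and \Return\EndIf
  \For{each index of $\mathcal O_i$, in order}
    \State Abandon the monitored run, if any, and clear the registers of $\mathcal A_k$
    \For{each item due before this index, of type $m$}
      \State Perform a complete \textit{plain} run of $\mathcal A_k(V)$, with its probes unchanged
      \State $\textit{sum}\gets\textit{sum}+(a_{i,m}/\alpha_i)\,\textit{output}$;\quad
             $\textit{tag}\gets\textit{tag}+u_m\,\textit{output}$;\quad clear \textit{output}
    \EndFor
    \State Call \Call{Advance}{$i-1$}, then resume the monitored run until it requests its $i$-th probe $a$
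    \State Probe $a+\alpha_i\,\textit{sum}$ and $a-\alpha_i\,\textit{sum}$, receiving answers $\ell_+$ and $\ell_-$
    \State Give $\ell=(\ell_++\ell_-)/2$ to the monitored run, and set $\ell'=(\ell_+-\ell_-)/2$
    \If{$\norm{\ell'}_2^2>\beta_kV$} \Return\EndIf
  \EndFor
  \State Apply Lemma~\ref{lem:odo} to the vectors $\ell'$ of this call, obtaining a type $m$
  \State Set $\textit{output}\gets\ip{u_m}{\textit{tag}}$, clear the other registers of $\mathcal A_{k+1}$, and halt $\mathcal A_{k+1}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Write $o_j$ for the coefficient of input $j$ in the output register at the end of a run.

\begin{lemma}[Online cost]\label{lem:on}
Let $V>0$ and $c_k=k(k+3)/4$. If every answer received by $\mathcal A_k(V)$ has squared norm at most $V$, then some distribution $q$ on inputs with $o_j=1$ has $\Var_q(R)\ge c_k/V$.
\end{lemma}

\begin{proof}
The case $k=0$ is immediate. Consider $\mathcal A_{k+1}(V)$. In each probe pair, $\ell$ answers $a$ and $\ell'$ answers $\alpha_i\,\textit{sum}$. The parallelogram law gives $\norm\ell_2^2+\norm{\ell'}_2^2\le V$.

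Suppose first that \textsc{Advance}$(T)$ returns. This requires $k\ge1$, since $\beta_0=1$. By induction on $i$, when \textsc{Advance}$(i)$ returns, the monitored run has received $i$ answers, all of squared norm below $(1-\beta_k)V$. The last monitored run therefore supplies a distribution with variance at least
\[
 \frac{c_k}{(1-\beta_k)V}=\frac{(k+2)(k+3)}{4V}\ge\frac{c_{k+1}}V.
\]

Otherwise some call finishes its odometer, and all of its vectors $\ell'$ have squared norm at most $\beta_kV$. Each item $\sigma$ of that call comes from a plain run. That run supplies a distribution $q_\sigma$, on inputs with output coefficient one, of variance at least $c_k/V$. The vectors $\ell'$ and the means $r_\sigma=\mathbb E_{q_\sigma}R_j$ factor the odometer. Let $q$ be the average of the $q_\sigma$ over the items chosen by Lemma~\ref{lem:odo}. By the law of total variance,
\[
 \Var_q(R)\ge\frac{c_k}V+\frac1{\beta_kV}=\frac{c_{k+1}}V.
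\]
The inputs in its support have new output coefficient $\ip{u_m}{u_m}=1$.
\end{proof}

\begin{lemma}[Offline cost]\label{lem:off}
Consider any execution of $\mathcal A_k$, with arbitrary outcomes of its tests and choices of types. Then $|o_j|\le1$, all probe entries have absolute value at most $\xi$, and the probe matrix has a factorization $L'R'$ with
\[
 \norm{L'_t}_2^2\le1668+3k\xi,\qquad\norm{R'_j}_2^2\le1-o_j^2+k(1/K+3\xi).
\]
\end{lemma}

\begin{proof}
The case $k=0$ is immediate. Consider $\mathcal A_{k+1}$. A probe $a\pm\alpha_i\,\textit{sum}$ has an \textit{inner} part $a$ and an \textit{outer} part $\pm\alpha_i\,\textit{sum}$. A probe of a plain run has only an inner part. Only plain runs feed the sum register, so the two parts of a probe have disjoint supports. The bounds on entries and output coefficients follow by induction. Call an outer entry \textit{own} if the probe and the insertion belong to the same call of \textsc{Advance}, and \textit{foreign} otherwise.

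\smallskip\noindent\textit{Three small terms.} The calls of \textsc{Advance} form a tree. For a nonzero foreign entry, suppose that the lowest common ancestor of its two calls is a call \textsc{Advance}$(i)$. At least one of the two calls has a smaller argument, so the entry has absolute value at most $\alpha_{i-1}$. Its insertion and probe occur in different actions of the ancestor, and the entries for a given pair of actions form a rank-one block. There are at most $n_i^2$ such blocks for each $i$. By~\eqref{eq:scales}, the foreign entries cost at most $\xi$ in total.

Next, take the own entries of the last probe pair of each call. They form a direct sum of rank-one matrices, so they cost at most $\xi$. The same is true of the inner parts of the last probe pair of each monitored run. Remove these three terms, at total cost $3\xi$.

Every probe pair is either the last of its call, if its test succeeds, or the last of its monitored run, if its test fails. So \textit{each row now has only an inner part or only an own outer part}.

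\smallskip\noindent\textit{The remaining terms.} The inner parts form a direct sum over runs, and we factor them by induction. An abandoned run is a prefix of a complete execution, so its squared column norms are at most $1+k(1/K+3\xi)$.

The own outer parts form a direct sum over calls. Let $u$ be the tag used to form the final output, or let $u=0$ if \textsc{Advance}$(T)$ returns. In each odometer, scale the factorization of the type-$m$ columns so that their squared norms are at most $\lambda_m(u)$. By~\eqref{eq:odo} and~\eqref{eq:tags}, the squared row norms are at most
\[
 \sum_m\frac{(1+\xi)^2}{Q\lambda_m(u)}\le1668.
\]
Since no row pays for both kinds of part, the row bound follows.

Consider an input of a plain run that is inserted with type $m$, and let $\bar o_j$ be its coefficient in the output of that run. Its own outer column is $\bar o_j$ times an odometer column, and $o_j=\bar o_j\ip{u_m}u$. Its total squared norm is at most
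\[
 1-\bar o_j^2+k(1/K+3\xi)+\bar o_j^2\lambda_m(u)+3\xi\le1-o_j^2+(k+1)(1/K+3\xi).
\]
An input of a monitored run has no outer entries, and its output coefficient is either preserved or set to zero. So it satisfies the same bound.
\end{proof}

\paragraph{Completing the Proof.} For $d\ge6$, let $K=\lfloor(d-1)/5\rfloor\ge d/10$ and run $\mathcal A_K(K^2/4)$. Since $c_K>K^2/4$ and $\Var_q(R)\le1$, Lemma~\ref{lem:on} shows that some answer has norm greater than $K/2$. Lemma~\ref{lem:off} gives $\gamma_2\le\sqrt{1671\cdot5}<92$.

Now take $\xi\le92/\Gamma$, multiply each probe by $\Gamma/92$ before presenting it to the factorization, and divide each answer by the same factor. The resulting recurrence is bounded, has $\gamma_2\le\Gamma$, and forces error at least $K\Gamma/184\ge d\Gamma/2000$. For $d\le5$, it suffices to use $aM_N$ with $a\le1$ and $\gamma_2(aM_N)=\Gamma$.

\paragraph{Order Two.} Use one level of Algorithm~\ref{alg:adv}, with $Q=1$ and $1/2$ in place of $\beta_k$. Omit the tag and output registers, and insert a fresh input directly in place of each plain run. Let the monitored program be a single odometer with weight at most $\xi$, on fresh inputs, held in a second register.

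Suppose that all answers have squared norm at most $V<2$. Then either a monitored odometer or an outer odometer is completed with answers of squared norm at most $V/2$. Lemma~\ref{lem:odo} gives columns of variance at least $2/V>1$, which is impossible. Offline, remove the three small terms as in Lemma~\ref{lem:off}. The remaining odometers have disjoint rows and columns, so $\gamma_2\le1+4\xi$. Rescaling, with $\xi$ small and $V$ close to $2$, proves the last claim of Theorem~\ref{thm:lower}.\qed

\section{Implementation and Extensions}\label{sec:ext}

\paragraph{Gradient descent.} The leading factor in~\eqref{eq:final} counts slow modes, and a momentum buffer is not one of them.

\begin{corollary}\label{cor:sgd}
Fix $\beta\in(0,1)$, and consider the recurrence
\[
 v_t=\beta_tv_{t-1}+x_t,\qquad y_t=\lambda_ty_{t-1}+\eta_tv_t,\qquad v_0=y_0=0,
\]
where $|\beta_t|\le\beta$, $|\lambda_t|\le1$ and $|\eta_t|\le1$ are revealed at step $t$. There is an online factorization with sensitivity at most one and $\norm{L_t}_2\le\gamma_t+O_\beta((1+\gamma_t)^{2/3})$ for every $t$.
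\end{corollary}

\begin{proof}
Use the norm $\norm{(y,v)}=|y|+|v|/(1-\beta)$. Each $F_t$ is a contraction, because $\beta+\beta/(1-\beta)\le1/(1-\beta)$. The output functional has norm one, and $\norm{g_t}\le2/(1-\beta)$. After scaling the workload by $(1-\beta)/2$, the recurrence is normed. Comparing areas gives $b_2(T)^2\le|\det T|$, and $|\det F_t|\le\beta$. So there is one slow mode at any scale $p$ with $\beta^p\le1/16$. Apply~\eqref{eq:final} and scale back.
\end{proof}

\paragraph{Personalized privacy and accuracy.} Suppose that input $j$ arrives with a public zCDP budget $\rho_j>0$, and that row $t$ arrives with a target standard deviation $\sigma_t>0$. An offline Gaussian matrix mechanism can meet these demands exactly when the matrix with entries $A_{tj}/(\sigma_t\sqrt{2\rho_j})$ has $\gamma_2\le1$. This matrix is again a recurrence of order $d$, and it is then automatically bounded. Proposition~\ref{prop:general} with $B=\varepsilon=1$ gives the following statement, which needs no assumption on the entries of $A$.

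\begin{corollary}
Suppose that the budgets and targets for a recurrence of order $d$ can be met by an offline Gaussian matrix mechanism. Then an online one meets every budget and has standard deviation $O(d^6)\sigma_t$ at each time $t$.
\end{corollary}

Some normalization is needed to compete with every $\gamma_t$ at once, as Theorem~\ref{thm:upper} does. The first-order workload $A_{tj}=2^t$, $j\le t$, has $\gamma_t\le2^{t+1}$. A single factorization with unit sensitivity and $\norm{L_t}_2=O(2^t)$ would make $\gamma_2(M_n)$ bounded, contrary to~\eqref{eq:trace}.

\paragraph{Adaptive coefficients.} Corollary~\ref{cor:private} remains private if the coefficients are chosen from earlier outputs, provided that every possible recurrence is bounded. This is the usual argument for R\'enyi filters~\citep{fz}. Let $\Delta_i$ be the difference between the conditional means of measurement $i$ on two neighboring streams, and let $Z_n$ be the likelihood ratio after $n$ measurements. Then $Z_n^\alpha\exp(-\alpha(\alpha-1)\rho\sum_{i\le n}\Delta_i^2)$ is a nonnegative martingale of mean one, and $\sum_i\Delta_i^2\le1$ on every path. The bound on $\norm{L_t}_2$ also holds on every path. However, $L_t$ may then depend on the noise, so we claim the Gaussian error bound only for fixed coefficient sequences.

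\paragraph{Computation.} Our construction stores the past, solves offline optimization problems, and searches nets whose size is exponential in $d^2$. We have not bounded its running time, and its lower-order term is large at practical stream lengths. The instances in Theorem~\ref{thm:lower} are also extremely long. That theorem limits guarantees which hold uniformly over all lengths.

\section{Conclusion}

For bounded recurrences of order $d$, deterministic online factorizations have asymptotic competitive ratio $\Theta(d)$, uniformly over the stream length. The ratio is one at order one and exceeds one at every higher order. It is also one for gradient descent with bounded schedules and momentum bounded away from one. An unknown stream length is thus one case of a much wider uncertainty that does not affect the leading term of the error.

For first-order recurrences, the remaining loss is additive, and we have no reason to think that the exponent $2/3$ is optimal.

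\begin{question}
Is there an online factorization for bounded first-order recurrences with unit sensitivity and $\norm{L_t}_2\le\gamma_t+O(\log(2+\gamma_t))$? Can it be implemented in time and space polylogarithmic in $t$ per step?
\end{question}

{\small
\begin{thebibliography}{99}

\bibitem{aajkw} J.~D. Andersson, P.~Arkhipov, B.~Jacobsen, N.~Kalinin, and L.~Wurzinger. Continual counting on unbounded streams with user-level differential privacy. arXiv:2612.25604, 2026.

\bibitem{bg} J.~Bochi and N.~Gourmelon. Some characterizations of domination. \textit{Mathematische Zeitschrift}, 263, 2009.

\bibitem{bs} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \textit{TCC}, 2016.

\bibitem{chan} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \textit{ACM Transactions on Information and System Security}, 14(3), 2011.

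\bibitem{universal} W.~Czerwi\'nski, L.~Daviaud, N.~Fijalkow, M.~Jurdzi\'nski, R.~Lazi\'c, and P.~Parys. Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. In \textit{SODA}, 2019.

\bibitem{denisov} S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, and A.~Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. In \textit{NeurIPS}, 2022.

\bibitem{dwork} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \textit{STOC}, 2010.

\bibitem{enu} A.~Edmonds, A.~Nikolov, and J.~Ullman. The power of factorization mechanisms in local and central differential privacy. In \textit{STOC}, 2020.

\bibitem{eeh} D.~E. Edmunds, W.~D. Evans, and D.~J. Harris. Approximation numbers of certain Volterra integral operators. \textit{Journal of the London Mathematical Society}, 1988.

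\bibitem{fz} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. In \textit{NeurIPS}, 2021.

\bibitem{fhu} H.~Fichtenberger, M.~Henzinger, and J.~Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. In \textit{ICML}, 2023.

\bibitem{gl} A.~Gy\'arf\'as and J.~Lehel. On-line and first fit colorings of graphs. \textit{Journal of Graph Theory}, 12(2), 1988.

\bibitem{huu} M.~Henzinger, J.~Upadhyay, and S.~Upadhyay. Almost tight error bounds on differentially private continual counting. In \textit{SODA}, 2023.

\bibitem{jf} B.~Jacobsen and K.~Fawaz. Private continual counting of unbounded streams. In \textit{NeurIPS}, 2025. arXiv:2506.15018.

\bibitem{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \textit{Studies and Essays Presented to R.~Courant}, 1948.

\bibitem{ka} N.~P. Kalinin and J.~D. Andersson. Learning rate scheduling with matrix factorization for private training. arXiv:2511.17994, 2025.

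\bibitem{lss} T.~Lee, A.~Shraibman, and R.~\v{S}palek. A direct product theorem for discrepancy. In \textit{CCC}, 2008.

\bibitem{li} C.~Li, G.~Miklau, M.~Hay, A.~McGregor, and V.~Rastogi. The matrix mechanism: Optimizing linear counting queries under differential privacy. \textit{The VLDB Journal}, 24(6), 2015.

\bibitem{nt} A.~Nikolov and H.~Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

\bibitem{ntu} A.~Nikolov, H.~Tang, and J.~Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

\end{thebibliography}
}

\end{document}
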